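# Sharp Error Bounds for Regularization of Monotone Variational Inequalities with Mosco Approximations of Unknown Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber, Butnariu and Ryazantseva obtain strong convergence of regularized solutions of a monotone variational inequality when the data converge faster than the regularization parameter. We determine what can be achieved when the speed of the data is unknown. The space is reflexive, smooth and strictly convex, the inequality has a solution in the unit ball, and an arbitrary method may propose $N$ points at each step. In an infinite-dimensional Hilbert space the best worst-case asymptotic error is exactly $1/(2\sqrt N)$, whether one seeks the minimal-norm solution or any solution. In spaces with the Kadeč-Klee property we give an exact geometric formula for the best error for the minimal-norm solution. In the Euclidean plane this error has order $N^{-2/3}$. In separable spaces the best error for the solution set is given, within a factor of two, by a Szlenk-type derivation. It decays polynomially in $N$ if the space has an equivalent uniformly Kadeč-Klee norm, and otherwise it never falls below $1/2$.

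**Mathematics Subject Classification (2020):** Primary 47J06, 47J20; Secondary 46B20, 65J20.

**Key words:** Monotone operator, Variational inequality, Mosco convergence, Bakushinskii veto, Kadeč-Klee property, Szlenk index.

## 1 Introduction

Let $A:X\to2^{X^*}$ be a monotone operator on a real Banach space $X\neq\{0\}$ which is reflexive, smooth and strictly convex. Given $f\in X^*$ and a nonempty closed convex set $\Omega\subseteq\operatorname{Int}(\operatorname{Dom}A)$, one looks for $x\in\Omega$ such that, for some $\xi\in Ax$,

$$\langle \xi-f,y-x\rangle\ge0,\quad\forall y\in\Omega.\tag{1}$$

If only approximations $A_k,f^k,\Omega_k$ are available, the method of Browder [8] and Mosco [18] replaces (1) by

$$\langle (A_k+\alpha_kJ)x-f^k,y-x\rangle\ge0,\quad\forall y\in\Omega_k,\tag{2}$$

where $J$ is the normalized duality mapping and $\alpha_k\to0^+$.

Alber, Butnariu and Ryazantseva [1] prove two theorems about a bounded sequence of solutions $x^k$ of (2), for demiclosed convex valued operators. By the first, the weak accumulation points of $\{x^k\}$ solve (1) if $\Omega_k$ is Mosco convergent to $\Omega$ and the other errors are $O(\alpha_k)$. By the second, $\{x^k\}$ converges strongly to the minimal-norm solution if $X$ has the Kadeč-Klee property, the other errors are $o(\alpha_k)$, and the Mosco convergence is *fast relative to* $\{\alpha_k\}$. So the parameters in the second theorem must be matched to the speed of the approximations.

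We ask how much of the strong convergence survives when that speed is unknown. We allow every method, whether or not it is based on (2), and we let it remember all earlier data. We also let it propose $N$ points at each step and count only the best one. The only prior information is that (1) has a solution of norm at most one. The best worst-case asymptotic error is denoted by $\mu_N(X)$ when the target is the minimal-norm solution, and by $\sigma_N(X)$ when any solution will do.

We give a formula for $\mu_N(X)$ in every space with the Kadeč-Klee property. We also determine $\sigma_N(X)$ within a factor of two in every separable space. Some particular cases are:

| $X$ | $\mu_N(X)$ | $\sigma_N(X)$ |
|---|---|---|
| $\mathbb R$ | $1/(2N)$ | $0$ |
| Euclidean $\mathbb R^2$ | $\asymp N^{-2/3}$ | $0$ |
| Euclidean $\mathbb R^d$, $d\ge3$ | $\asymp N^{-1/2}$ | $0$ |
| infinite-dimensional Hilbert space | $\frac12N^{-1/2}$ | $\frac12N^{-1/2}$ |
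| $\ell_p$, $1<p<\infty$ | $\asymp N^{-1/\max\{2,p\}}$ | $\frac12N^{-1/p}$ |
| $(\bigoplus_{p=2}^\infty\ell_p)_{\ell_2}$ | $\ge\frac12$ | $\frac12$ |

In infinite dimensions the lower bounds already hold for $A_k=A=0$, exact $f$ and polytopes $\Omega_k$, so the constraint sets alone cause them. The upper bounds are obtained from solutions of (2). The last space in the table satisfies all the geometric hypotheses of [1], yet for approaching the solution set no fixed number of points does better there than one.

For linear ill-posed equations, Bakushinskii [3] showed that worst-case convergence is impossible without the noise level. This obstruction can be avoided under statistical assumptions on the data [4], [13], which we do not make. The closest use of several candidates known to us is that of Raus and Hämarik [19]. For linear equations in Hilbert spaces, they show that one of the local minimizers of the quasi-optimality function is a good parameter. The length of their list depends on the data. Lists of fixed length are studied in the discrete theory of identification in the limit, where Charikar, Pabbaraju and Tewari [9] characterize their power by a recursive condition. Our Lemma 4.1 adapts the locking-sequence argument of Blum and Blum [5] from that theory. Regularization paths of infinite length in the plane were constructed by Torralba and by Bolte and Pauwels (see [7]), and our exponent $2/3$ quantifies a related irregularity. We are not aware of earlier determinations of $\mu_N$ or $\sigma_N$.

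Section 2 gives the definitions and the facts about (2) which need no rate. The theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

We write $B$ for the closed unit ball of $X$ and $\mathcal H$ for the Hausdorff distance. All balls are closed. A *problem* is a triple $P=(A,f,\Omega)$ as in (1), with $A$ convex valued and strongly-weakly demiclosed on $\operatorname{Int}(\operatorname{Dom}A)$ in the sense of [1]. Every maximal monotone operator with domain $X$ has these properties. The solution set is denoted by $\mathcal S(P)$. We use four known facts.

**(F1)** For $\alpha>0$, inequality (1) with $A+\alpha J$ in place of $A$ has a unique solution $x_\alpha(P)$ [1, Corollary 2.2].

**(F2)** A point $x\in\Omega$ lies in $\mathcal S(P)$ if and only if $\langle\eta-f,y-x\rangle\ge0$ for all $y\in\Omega$ and $\eta\in Ay$ [1, Lemma 2.3]. Thus $\mathcal S(P)$ is closed and convex. If it is nonempty, it has a unique minimal-norm element $\bar x(P)$.

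**(F3)** For $y\in\operatorname{Int}(\operatorname{Dom}A)$ there are $r>0$ and $c\ge0$ such that $\langle\psi,w-y\rangle\ge r\|\psi\|_*-c(\|w-y\|+r)$ whenever $\psi\in Aw$ ([2]; see [1, Lemma 2.5]).

**(F4)** If $X$ has the Kadeč-Klee property and $\{x_{1/n}(P)\}$ is bounded, then $x_{1/n}(P)\to\bar x(P)$ ([1, Theorem 3.2(b)] with exact data).

Mosco convergence of $\Omega_k$ to $\Omega$ means that each point of $\Omega$ is a strong limit of points $y^k\in\Omega_k$, and that all weak subsequential limits of points $w^k\in\Omega_k$ lie in $\Omega$. The next definition retains the assumptions of [1] but drops their rates.

DEFINITION 2.1. The problems $P_k=(A_k,f^k,\Omega_k)$ *converge* to $P=(A,f,\Omega)$ if $\Omega_k\subseteq\operatorname{Int}(\operatorname{Dom}A)$, the sets $\Omega_k$ are Mosco convergent to $\Omega$, $\|f^k-f\|_*\to0$, and

$$\sup\{\mathcal H(A_kx,Ax):x\in\Omega_k\cap RB\}\to0,\quad\forall R>0.$$

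The supremum of the empty set is taken to be zero.

DEFINITION 2.2. An *$N$-method* is any map $M$ which assigns to each finite string of problems a nonempty subset of $X$ with at most $N$ elements. We put

$$\mu_N(X)=\inf_M\ \sup\ \limsup_{k\to\infty}\operatorname{dist}\big(\bar x(P),M(P_1,\dots,P_k)\big),$$

$$\sigma_N(X)=\inf_M\ \sup\ \limsup_{k\to\infty}\operatorname{dist}\big(\mathcal S(P),M(P_1,\dots,P_k)\big).$$

The suprema are over all $P_k\to P$ with $\mathcal S(P)\cap B\ne\emptyset$, and $\operatorname{dist}(S,L)=\inf\{\|x-z\|:x\in S,\ z\in L\}$.

Both quantities are nonincreasing in $N$, and $\sigma_N\le\mu_N\le1$. We begin with a rate-free variant of [1, Lemmas 4.2 and 4.3].

LEMMA 2.1. *Let $P_k\to P$.*

(i) *If $\alpha_k\to0^+$ and $\{x_{\alpha_k}(P_k)\}$ is bounded, then its weak accumulation points lie in $\mathcal S(P)$.*

(ii) *For fixed $\alpha>0$, we have $x_\alpha(P_k)\rightharpoonup x_\alpha(P)$ and $\|x_\alpha(P_k)\|\to\|x_\alpha(P)\|$.*

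Proof. Let $y\in\Omega$ and choose $y^k\in\Omega_k$ with $y^k\to y$. Suppose that $\alpha_k>0$ and $w^k\in\Omega_k$ are bounded and that, for some $\xi^k\in A_kw^k$,

$$\langle\xi^k+\alpha_kJw^k-f^k,w^k-y^k\rangle\le0.\tag{3}$$

Choose $\psi^k\in Aw^k$ with $\|\psi^k-\xi^k\|_*\to0$. Then

$$\langle\psi^k+\alpha_kJw^k-f,w^k-y\rangle\le\|\psi^k\|_*\|y^k-y\|+o(1).$$

By (F3), $(r-\|y^k-y\|)\|\psi^k\|_*$ is bounded above, so $\{\psi^k\}$ is bounded. Monotonicity now gives

$$\limsup_{k\to\infty}\langle\eta+\alpha_kJw^k-f,w^k-y\rangle\le0,\quad\forall\eta\in Ay.\tag{4}$$

Taking $w^k=x_{\alpha_k}(P_k)$ and using (F2) proves (i).

For (ii), take $\alpha_k=\alpha$, $y=x_\alpha(P)$, $x^k=x_\alpha(P_k)$ and $R=2\|y\|+1$. If $\|x^k-y^k\|\le R$, let $w^k=x^k$. Otherwise let $w^k$ be the point of the segment $[y^k,x^k]$ at distance $R$ from $y^k$. Then (3) holds, in the second case by the monotonicity of $A_k+\alpha J$ between $w^k$ and $x^k$.

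Choose $\eta\in Ay$ with $\langle\eta+\alpha Jy-f,z-y\rangle\ge0$ for all $z\in\Omega$. The weak accumulation points of $\{w^k\}$ lie in $\Omega$, so $\liminf\langle\eta+\alpha Jy-f,w^k-y\rangle\ge0$. Together with (4), this shows that

$$\langle Jw^k-Jy,w^k-y\rangle=(\|w^k\|-\|y\|)^2+\big(\|w^k\|\|y\|-\langle Jw^k,y\rangle\big)+\big(\|w^k\|\|y\|-\langle Jy,w^k\rangle\big)$$

tends to zero. The three summands are nonnegative. Hence $\|w^k\|\to\|y\|$ and $\langle Jy,w^k\rangle\to\|y\|^2$, and strict convexity yields $w^k\rightharpoonup y$. Finally, $\limsup\|w^k-y^k\|<R$, so $w^k=x^k$ for large $k$. $\square$

DEFINITION 2.3. A *chain* is a finite sequence $x^0,\dots,x^m$ in $X$ such that

$$\langle Jx^i,x^j-x^i\rangle\ge0\quad\text{whenever } i<j.$$

For a chain $C$, let $r_N(C)$ be the infimum of the radii $r$ for which $N$ balls of radius $r$ cover $C$. Let $c_N(X)$ be the supremum of $r_N(C)$ over all chains in $B$.

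The chain condition says that $x^i$ is the minimal-norm point of $\operatorname{conv}\{x^i,\dots,x^m\}$. In particular, norms do not decrease along a chain. Positive multiples of chains are chains. If $C$ has $N+1$ terms at mutual distances at least $\varepsilon$, then $r_N(C)\ge\varepsilon/2$.

Given $k$ and $P_k$, let $n_k$ be the largest $n\in\{1,\dots,k\}$ with $\|x_{1/n}(P_k)\|\le1+1/n$. Define

$$C_k=\Big(\tfrac{n_k}{n_k+1}\,x_{1/n}(P_k)\Big)_{n=1}^{n_k},\tag{5}$$

and let $u^k$ be the last term of $C_k$. If there is no such $n$, let $C_k$ consist of $u^k=0$.

LEMMA 2.2. *Each $C_k$ is a chain in $B$. If $P_k\to P$ and $\mathcal S(P)\cap B\neq\emptyset$, then the weak accumulation points of $\{u^k\}$ lie in $\mathcal S(P)$. If, in addition, $X$ has the Kadeč-Klee property, then $\operatorname{dist}(\bar x(P),C_k)\to0$.*

Proof. Fix a problem and $\alpha>\beta\ge0$, where $x_0$ stands for $\bar x$ if this exists. Adding the inequalities for $x_\alpha$ and $x_\beta$, and using the monotonicity of $A$ and then of $J$, we get

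$$\alpha\langle Jx_\alpha,x_\beta-x_\alpha\rangle\ge\beta\langle Jx_\beta,x_\beta-x_\alpha\rangle\ge\beta\langle Jx_\alpha,x_\beta-x_\alpha\rangle.$$

Hence $\langle Jx_\alpha,x_\beta-x_\alpha\rangle\ge0$. This proves the first assertion and shows that $\|x_\alpha(P)\|\le\|\bar x(P)\|\le1$.

By Lemma 2.1(ii), $n_k\to\infty$, and the second assertion follows from Lemma 2.1(i). Under the Kadeč-Klee property, $x_{1/n}(P_k)\to x_{1/n}(P)$ for each $n$. Therefore

$$\limsup_{k\to\infty}\operatorname{dist}(\bar x(P),C_k)\le\|\bar x(P)-x_{1/n}(P)\|,$$

and the right-hand side tends to zero by (F4). $\square$

We also need a variant of the Szlenk derivation. For derivations based on measures of noncompactness, see [17].

DEFINITION 2.4. For a weakly compact $K\subseteq X$ and $\varepsilon>0$, let $D_\varepsilon K$ consist of those $x\in K$ for which no relative weak neighborhood of $x$ in $K$ can be covered by finitely many balls of radius $\varepsilon$. This set is weakly compact, so $D_\varepsilon$ can be iterated. Put

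$$\varepsilon_N(X)=\inf\{\varepsilon>0:D_\varepsilon^NB=\emptyset\}.$$

The set $D_\varepsilon K$ increases with $K$ and decreases with $\varepsilon$. A norm is *uniformly Kadeč-Klee* if for each $\varepsilon>0$ there is $\delta>0$ such that weak limits of $\varepsilon$-separated sequences in its unit ball have norm at most $1-\delta$.

LEMMA 2.3. *Let $X$ be separable.*

(i) *If $\varepsilon_n(X)<1$ for some $n$, then $\varepsilon_N(X)=O(N^{-\gamma})$ for some $\gamma>0$.*

(ii) *$\varepsilon_N(X)\to0$ if and only if $X$ has an equivalent uniformly Kadeč-Klee norm.*

Proof. (i) We follow the usual proof that the Szlenk index is submultiplicative (see [16]). The definition gives three rules:

- $D_\varepsilon(K\cup K')=D_\varepsilon K\cup D_\varepsilon K'$.
- $D_{\theta\varepsilon}(z+\varepsilon K)=z+\varepsilon D_\theta K$.
- If $V$ is weakly open and $K\cap V\subseteq K'$, then $(D_\varepsilon K)\cap V\subseteq D_\varepsilon K'$.

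Choose $n\ge2$ and $\theta<1$ with $D_\theta^nB=\emptyset$. If $x\in K\setminus D_\varepsilon K$, there is a weakly open $V\ni x$ such that $K\cap V$ lies in a finite union $K'$ of balls of radius $\varepsilon$. By the three rules, $(D^n_{\theta\varepsilon}K)\cap V\subseteq D^n_{\theta\varepsilon}K'=\emptyset$. Thus $D^n_{\theta\varepsilon}K\subseteq D_\varepsilon K$ for all $K$ and $\varepsilon$. Induction gives $\varepsilon_{n^l}(X)\le\theta^l$, which proves (i).

(ii) Let $D'_\varepsilon K$ be obtained by deleting from $K$ all relatively weakly open sets of diameter at most $\varepsilon$. A separable reflexive space has an equivalent uniformly Kadeč-Klee norm if and only if, for every $\varepsilon>0$, finitely many applications of $D'_\varepsilon$ exhaust $B$. This is the theorem of Knaust, Odell and Schlumprecht [15], applied to $X^*$, together with its elementary converse.

It remains to check that $D'_{4\varepsilon}K\subseteq D_\varepsilon K\subseteq D'_\varepsilon K$. The second inclusion is immediate. For the first, suppose that finitely many balls of radius $\varepsilon$ cover a relative weak neighborhood of $x$. Deleting the balls which miss $x$ leaves a relative weak neighborhood of diameter at most $4\varepsilon$. $\square$

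## 3 The Main Results

We call the data *polyhedral* if $A_k=A=0$, $f^k=f$, and $\Omega_k$ and $\Omega$ are convex hulls of finite subsets of $B$. Problem (1) then amounts to maximizing $f$ over $\Omega$. Our first theorem shows that, in spaces with the Kadeč-Klee property, the regularized solutions suffice to build an optimal method.

THEOREM 3.1. (a) *We have $\mu_N(X)\ge c_N(X)$. If $\dim X=\infty$, this bound holds even when only polyhedral data with $\mathcal H(\Omega_k,\Omega)\to0$ are admitted.*

(b) *If $X$ has the Kadeč-Klee property, then*

$$\mu_N(X)=c_N(X).$$

*This value is attained by a method whose $k$-th output depends only on $k$ and on the chain* (5).

Each polyhedral sequence in (a) is fast Mosco convergent relative to some parameter sequence, for instance $\alpha_k=\mathcal H(\Omega_k,\Omega)^{1/2}+1/k$. The error is therefore caused solely by not knowing such a sequence.

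The next theorem measures how far the weak accumulation in [1, Theorem 3.1] can be turned into approximation in norm.

THEOREM 3.2. *Let $X$ be separable.*

(a) *We have*

$$\tfrac12\,\varepsilon_N(X)\le\sigma_N(X)\le\varepsilon_N(X).$$

*The lower bound holds even for polyhedral data in which every problem is uniquely solvable and every polytope has at most $N+1$ vertices.*

(b) *If $X$ has an equivalent uniformly Kadeč-Klee norm, then $\sigma_N(X)=O(N^{-\gamma})$ for some $\gamma>0$. Otherwise $\sigma_N(X)\ge1/2$ for all $N$.*

For the minimal-norm solution a different property is decisive. A *$\delta$-slice* is a set $\{x\in B:\langle g,x\rangle\ge1-\delta\}$ with $\|g\|_*=1$.

THEOREM 3.3. *Let $X$ have the Kadeč-Klee property.*

(a) *$\mu_N(X)\to0$ if and only if for every $\varepsilon>0$ there are $\delta\in(0,1)$ and $n\in\mathbb N$ such that no $\delta$-slice contains $n+1$ points at mutual distances at least $\varepsilon$.*

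(b) *If $X$ is not superreflexive, then $\mu_N(X)\ge1/2$ for all $N$.*

(c) *If $\dim X=\infty$, then $\mu_N(X)\ge1/(2\sqrt N)$ for all $N$.*

Uniformly convex norms satisfy the condition in (a) with $n=1$. Superreflexive spaces have equivalent norms which are both uniformly convex and smooth [11]. Hence $X$ has an equivalent smooth, strictly convex Kadeč-Klee norm with $\mu_N\to0$ exactly when it is superreflexive.

The last theorem shows, in particular, that the constants in the lower bounds of Theorems 3.2 and 3.3(c) are optimal.

THEOREM 3.4. (a) *In an infinite-dimensional Hilbert space, $\mu_N=\sigma_N=1/(2\sqrt N)$.*

(b) *In Euclidean $\mathbb R^d$ we have $\sigma_N=0$. Moreover, $\mu_N=1/(2N)$ for $d=1$, $\mu_N\asymp N^{-2/3}$ for $d=2$, and $\mu_N\asymp N^{-1/2}$ for $d\ge3$, with absolute constants.*

(c) *For $1<p<\infty$, we have $\sigma_N(\ell_p)=\frac12N^{-1/p}$ and $\mu_N(\ell_p)\asymp N^{-1/\max\{2,p\}}$, with constants depending on $p$.*

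(d) *For $Z=(\bigoplus_{p=2}^\infty\ell_p)_{\ell_2}$, we have $\sigma_N(Z)=1/2$ for all $N$.*

As an $\ell_2$-sum of smooth uniformly convex spaces, $Z$ is reflexive, smooth and locally uniformly convex. In particular, it is strictly convex and has the Kadeč-Klee property.

## 4 Proofs of the Main Results

Both lower bounds come from forcing a single output to serve several problems at once.

Let $Q$ be a first countable topological space parametrizing problems $P(q)$, so that $q_k\to q$ implies $P(q_k)\to P(q)$. A *tree of height $m$* is a set $\mathcal T$ of sequences $(q_0,\dots,q_j)$ in $Q$, $j\le m$, with two properties. First, it contains a sequence of length one. Second, if $(q_0,\dots,q_j)\in\mathcal T$ and $j<m$, then every neighborhood of $q_j$ contains some $q_{j+1}$ with $(q_0,\dots,q_{j+1})\in\mathcal T$.

LEMMA 4.1. *Let $T(q)\subseteq X$, $q\in Q$, be nonempty sets. Let $M$ be an $N$-method such that*

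$$\limsup_{k\to\infty}\operatorname{dist}\big(T(q),M(P(q_1),\dots,P(q_k))\big)<\rho\quad\text{whenever } q_k\to q.\tag{6}$$

*Then, for every tree $\mathcal T$ of height $m$, there are $(q_0,\dots,q_m)\in\mathcal T$ and a set $L$ of at most $N$ points such that $\operatorname{dist}(T(q_j),L)<\rho$ for $j=0,\dots,m$.*

Proof. We identify strings in $Q$ with strings of problems and write concatenation as a product. Let $h$ be a string, $U$ an open set and $q\in U$. We claim that there are a nonempty string $g$ in $U$ and an open set $V$, $q\in V\subseteq U$, such that

$$\operatorname{dist}(T(q),M(hgg'))<\rho\quad\text{for every string } g' \text{ in } V,\tag{7}$$

including the empty one.

Suppose not. Let $U\supseteq V_1\supseteq V_2\supseteq\cdots$ be a base of open neighborhoods of $q$, and put $g_1=(q)$. Given $g_1,\dots,g_n$, there is a string $g'$ in $V_n$ which violates (7) for $g=g_1\cdots g_n$. Put $g_{n+1}=g'(q)$, that is, $g'$ followed by $q$. The infinite sequence $hg_1g_2\cdots$ converges to $q$. Infinitely many of its initial segments give outputs at distance at least $\rho$ from $T(q)$. This contradicts (6) and proves the claim.

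Take $(q_0)\in\mathcal T$. Apply the claim with $h$ empty, $U=Q$ and $q=q_0$, and put $h_0=g$, $U_0=V$. Given $q_j,h_j,U_j$ with $j<m$, choose $q_{j+1}\in U_j$ extending the sequence in $\mathcal T$. Apply the claim to $h_j,U_j,q_{j+1}$, and put $h_{j+1}=h_jg$, $U_{j+1}=V$. The string $h_m$ extends each $h_j$ by elements of $U_j$. By (7), the set $L=M(h_m)$ is as required. $\square$

The next lemma proves Theorem 3.1.

LEMMA 4.2. *We have $\mu_N(X)\ge c_N(X)$, and if $\dim X=\infty$, Hausdorff convergent polyhedral data suffice for this bound. Under the Kadeč-Klee property, a method based on* (5) *has error at most $c_N(X)$.*

Proof. Let $C=(x^0,\dots,x^m)$ be a chain in $B$ and put $K_j=\operatorname{conv}\{x^j,\dots,x^m\}$. For $t\in[0,\infty)^m$, let $j(t)$ be the largest index with $t_j>0$, and let $j(0)=0$.

Take $Q=[0,\infty)^m$ and $P(t)=(\partial\varphi_t,0,K_0)$, where

$$\varphi_t=\sum_{j=1}^mt_j\operatorname{dist}(\cdot,K_j).$$

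By the sum rule, $\mathcal H(\partial\varphi_t(x),\partial\varphi_{t'}(x))\le\sum_j|t_j-t'_j|$. So convergence of parameters implies convergence of problems. The solutions of $P(t)$ are the minimizers of $\varphi_t$ on $K_0$. Hence $\mathcal S(P(t))=K_{j(t)}$ and $\bar x(P(t))=x^{j(t)}$.

The sequences $(q_0,\dots,q_l)$ with $j(q_i)=i$ for all $i$ form a tree of height $m$. If a method has worst-case error less than $\rho$, then Lemma 4.1 gives $N$ balls of radius $\rho$ covering $C$. Thus $\mu_N(X)\ge r_N(C)$.

Now let $\dim X=\infty$. Choose $f$ of norm one vanishing on $C$, and a unit vector $v$ with $\langle f,v\rangle=1$. For $\tau\in(0,1)$, let $Q=\{t\in[0,\infty)^m:\sum t_j<\tau\}$ and $P(t)=(0,f,\Omega_t)$, where

$$\Omega_t=\operatorname{conv}\{(1-\tau)x^j+(t_1+\dots+t_j)v:0\le j\le m\}\subseteq B.$$

These polytopes depend continuously on $t$ in the Hausdorff metric, and

$$\mathcal S(P(t))=(1-\tau)K_{j(t)}+(t_1+\dots+t_m)v.$$

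Each $K_j$ is compact and has the unique minimal-norm point $x^j$. Therefore $\omega(\tau)=\sup_{t\in Q}\|\bar x(P(t))-x^{j(t)}\|$ tends to zero with $\tau$. Lemma 4.1, with the tree defined as before, gives $r_N(C)\le\rho+\omega(\tau)$. Let $\tau\to0$.

For the upper bound, let the $k$-th output consist of the centers of $N$ balls of radius $c_N(X)+1/k$ covering $C_k$, and apply Lemma 2.2. $\square$

The next two lemmas, with $Y=X$, prove Theorem 3.2(a). Theorem 3.2(b) then follows from Lemma 2.3, since $\sigma_n(X)<1/2$ implies $\varepsilon_n(X)<1$.

LEMMA 4.3. *If $Y\ne\{0\}$ is a separable closed subspace of $X$, then $\sigma_N(X)\ge\varepsilon_N(Y)/2$. Uniquely solvable polyhedral problems with at most $N+1$ vertices suffice for this bound.*

Proof. Let $d$ metrize the weak topology of the weakly compact set $B_Y=B\cap Y$. Fix a unit vector $v\in Y$ and put $f=Jv$. Let $Q$ be the family of sets $F\subseteq B_Y$ with at most $N+1$ elements on which $f$ has a unique maximizer. The sets

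$$U_\delta(F)=\{F'\in Q:F\subseteq F',\ d(y,F)<\delta\text{ for all }y\in F'\}$$

are open neighborhood bases of a first countable topology. Indeed, $F'\in U_\delta(F)$ implies $U_{\delta'}(F')\subseteq U_\delta(F)$ for small $\delta'$.

Put $P(F)=(0,f,\operatorname{conv}F)$. If $F_k\to F$, then $\operatorname{conv}F\subseteq\operatorname{conv}F_k$ eventually, and $\max_{F_k}g\to\max_Fg$ for every $g\in X^*$. By separation, $\operatorname{conv}F_k$ is Mosco convergent to $\operatorname{conv}F$.

Let $0<\varepsilon<\varepsilon_N(Y)$ and $0<\tau<1$. Put $K_j=D_\varepsilon^jB_Y$, with the derivation taken in $Y$, so that $K_N\neq\emptyset$. Let $\mathcal T$ consist of the sequences $(F_0,\dots,F_j)$, $j\le N$, with $F_i=\{y^0,\dots,y^i\}$, where

$$y^i=(1-\tau)x^i+t_iv,\qquad x^i\in K_{N-i},\qquad0\le t_i<\tau,$$

the points $x^i$ have mutual distances greater than $\varepsilon$, and $\langle f,y^0\rangle<\dots<\langle f,y^j\rangle$.

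We check that $\mathcal T$ is a tree of height $N$. Let $j<N$ and $\delta>0$. Choose $t_{j+1}\in(t_j,\tau)$ with $d((1-\tau)x^j+t_{j+1}v,y^j)<\delta$. Consider the points $x\in B_Y$ for which $y=(1-\tau)x+t_{j+1}v$ satisfies

$$d(y,y^j)<\delta\quad\text{and}\quad\langle f,y\rangle>\langle f,y^j\rangle.$$

They form a relative weak neighborhood of $x^j$, and $x^j\in D_\varepsilon K_{N-j-1}$. So one of them lies in $K_{N-j-1}$ and outside the balls of radius $\varepsilon$ around $x^0,\dots,x^j$. Taking it as $x^{j+1}$ gives an extension with $F_{j+1}\in U_\delta(F_j)$.

We have $\mathcal S(P(F_i))=\{y^i\}$, and $y^0,\dots,y^N$ have mutual distances at least $(1-\tau)\varepsilon-\tau$. If a method has error less than $\rho$, Lemma 4.1 places two such points within $\rho$ of the same point of $L$. Hence $2\rho\ge(1-\tau)\varepsilon-\tau$. Let $\tau\to0$ and $\varepsilon\to\varepsilon_N(Y)$. $\square$

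LEMMA 4.4. *If $X$ is separable, then $\sigma_N(X)\le\varepsilon_N(X)$.*

Proof. Let $\varepsilon_N(X)<\varepsilon<\varepsilon'$ and put $K_j=D^j_\varepsilon B$, so that $K_N=\emptyset$. Let $d$ metrize the weak topology of $B$. For $u\in B$ and $K_j\neq\emptyset$, choose a $d$-nearest point $p_j(u)$ to $u$ in $K_j$.

Fix a norm-dense sequence in $X$, and let $z(y)$ be its first term within distance $\varepsilon'$ of $y$. On any ball of radius $\varepsilon$, the map $z$ takes finitely many values, because some term of the sequence is within $\varepsilon'$ of every point of that ball. Let the $k$-th output be

$$L_k=\{z(p_j(u^k)):0\le j<N,\ K_j\ne\emptyset\}.$$

By Lemma 2.2, every subsequence of $\{u^k\}$ has a further subsequence converging weakly to some $w\in\mathcal S(P)\cap B$. Choose $j$ with $w\in K_j\setminus K_{j+1}$. Along that subsequence $d(p_j(u^k),u^k)\le d(w,u^k)\to0$, so $p_j(u^k)\rightharpoonup w$.

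Since $w\notin D_\varepsilon K_j$, the points $p_j(u^k)$ eventually lie in a fixed finite union of balls of radius $\varepsilon$. Passing to a subsequence again, we may assume that $z(p_j(u^k))$ is a constant $z$. Then $\|w-z\|\le\varepsilon'$ by weak lower semicontinuity. It follows that $\limsup\operatorname{dist}(\mathcal S(P),L_k)\le\varepsilon'$. $\square$

By Theorem 3.1, the remaining assertions about $\mu_N$ concern chains only. The next two lemmas prove Theorem 3.3.

LEMMA 4.5. *Let $\varepsilon>0$. If $\delta$ and $n$ as in Theorem 3.3*(a) *exist, then $c_N(X)\le\varepsilon$ for large $N$. Otherwise $c_N(X)\ge\varepsilon/2$ for all $N$. If $X$ is not superreflexive, the second case occurs for every $\varepsilon<1$.*

Proof. In the first case every $\delta$-slice is covered by $n$ balls of radius $\varepsilon$. Consider the terms of a chain in $B$ with norms in $((1-\delta)^{i+1},(1-\delta)^i]$. Let $x$ be the first of them and put $g=Jx/\|x\|$. Each such term $y$ satisfies $\langle g,y\rangle\ge\|x\|$, so $(1-\delta)^{-i}y$ lies in the $\delta$-slice of $g$. These terms are therefore covered by $n$ balls of radius $\varepsilon$. If $(1-\delta)^l\le\varepsilon$, we obtain $c_{nl+1}(X)\le\varepsilon$.

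In the second case we use the Bishop–Phelps–Bollobás theorem [6], which in a smooth space reads as follows. For $\eta>0$ and all sufficiently small $\delta$, every $x$ in the $\delta$-slice of a unit functional $g$ admits a unit vector $y$ with $\|y-x\|\le\eta$ and $\|Jy-g\|_*\le\eta$.

Apply it to $N+1$ points of one $\delta$-slice at mutual distances at least $\varepsilon$. For small $\eta$ and $\delta$, the resulting unit vectors $y^0,\dots,y^N$ satisfy $\langle Jy^i,y^j\rangle\ge\lambda:=1-\delta-2\eta>0$. The points $z^j=\lambda^{N-j}y^j$ form a chain in $B$, since for $i<j$

$$\langle Jy^i,z^j-z^i\rangle\ge\lambda^{N-j+1}-\lambda^{N-i}\ge0.$$

Their mutual distances are at least $\varepsilon-2\eta-2(1-\lambda^N)$. Let $\eta,\delta\to0$.

Finally, let $X$ fail to be superreflexive. By James [14], for all $\theta\in(0,1)$ and $n$ there are $x^0,\dots,x^n\in B$ and functionals $g_0,\dots,g_n$ of norm at most one such that $\langle g_i,x^j\rangle=\theta$ for $i\le j$ and $\langle g_i,x^j\rangle=0$ for $i>j$. These points lie in one $(1-\theta)$-slice and have mutual distances at least $\theta$. $\square$

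Below, $e^1,e^2,\dots$ denote the coordinate vectors.

LEMMA 4.6. *If $\dim X=\infty$, then $c_N(X)\ge1/(2\sqrt N)$.*

Proof. Choose $a_1<\dots<a_N<1$ close to $1$. In Euclidean $\mathbb R^N$, put $x^0=0$ and $x^j=a_jN^{-1/2}(e^1+\dots+e^j)$. For $1\le i<j$ we have $\langle x^i,x^j-x^i\rangle>0$. Hence, for a small $s>0$,

$$\|x^i-s(x^j-x^i)\|<\|x^i\|\qquad(1\le i<j\le N).\tag{8}$$

By Dvoretzky's theorem [10], Euclidean $\mathbb R^N$ embeds linearly in $X$ with distortion arbitrarily close to one. We may therefore assume that the $x^j$ lie in $B$, satisfy (8), and have mutual distances at least $N^{-1/2}-\eta$, for any prescribed $\eta>0$. Since $J=\partial(\frac12\|\cdot\|^2)$, inequality (8) implies $\langle Jx^i,x^j-x^i\rangle>0$. So these $N+1$ points form a chain. $\square$

We turn to Theorem 3.4. In a Hilbert space the chain condition is equivalent to

$$\|x^j-x^i\|^2\le\|x^j\|^2-\|x^i\|^2\qquad(i<j).\tag{9}$$

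LEMMA 4.7. *In every Hilbert space, $c_N\le1/(2\sqrt N)$.*

Proof. Divide a chain in $B$ into $N$ groups, so that within each group the numbers $t_i=\|x^i\|^2$ lie in an interval $I$ of length $1/N$. Let $z$ and $r$ be the center and radius of the smallest ball containing a nonempty group. Then $z=\sum\lambda_ix^i$ is a convex combination of points of the group at distance exactly $r$ from $z$. Put $\Lambda(t)=\sum_{t_i\le t}\lambda_i$. By (9),

$$r^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|x^i-x^j\|^2\le\frac12\sum_{i,j}\lambda_i\lambda_j|t_i-t_j|=\int_I\Lambda(t)(1-\Lambda(t))\,dt\le\frac1{4N}.\qquad\square$$

LEMMA 4.8. *The assertions of Theorem 3.4*(b) *hold.*

Proof. The ball $B$ is compact, so $\varepsilon_1=0$ and $\sigma_N=0$. In $\mathbb R$, a chain in $B$ lies in $[0,1]$ or in $[-1,0]$, and $0,1/N,\dots,1$ is a chain. Hence $c_N(\mathbb R)=1/(2N)$.

*Upper bound for $d=2$.* Put $\varepsilon=n^{-2}$. Divide a chain in $B$ into $n^2$ groups, each with norms in an interval of length $\varepsilon$. Let $x$ be the first term of a group. If $x=0$, the group lies in $\varepsilon B$. Otherwise each of its terms $y$ satisfies

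$$\|x\|\le\langle x/\|x\|,y\rangle\le\|x\|+\varepsilon,\qquad\|y-x\|^2\le2\varepsilon.$$

So the group lies in a rectangle with sides $\varepsilon$ and $3n\varepsilon$, which is covered by $3n$ discs of radius $\varepsilon$. Thus $c_{3n^3}(\mathbb R^2)\le n^{-2}$.

*A construction of chains.* Let $\gamma:[0,1]\to\mathbb R^{d-1}$ satisfy $\gamma(0)=0$ and

$$\|\gamma(t)-\gamma(s)\|^2\le|t-s|/4.\tag{10}$$

Put $h(t)=(1+t-\|\gamma(t)\|^2)^{1/2}$ and $x(t)=(\gamma(t),h(t))/\sqrt2$. Since $h\ge1$ and $\|\gamma\|\le1/2$,

$$|h(t)-h(s)|\le\tfrac12\big(|t-s|+\|\gamma(t)-\gamma(s)\|\big)\le\tfrac34|t-s|^{1/2}.$$

We have $\|x(t)\|^2=(1+t)/2$ and $\|x(t)-x(s)\|^2\le\frac{13}{32}|t-s|$. By (9), every finite increasing sequence of parameters gives a chain in $B$.

*Lower bound for $d=2$.* For even $n$, take $\gamma(t)=\frac n2\operatorname{dist}(t,2n^{-2}\mathbb Z)$. Its Lipschitz constant is $n/2$ and its oscillation is $1/(2n)$, so (10) holds. Consider the $n^3/2$ parameters

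$$t=2in^{-2}+jn^{-3},\qquad0\le i<n^2/2,\quad0\le j<n.$$

Two of them with different $i$ differ by at least $n^{-2}$, and $|t-s|\le4\|x(t)-x(s)\|$. For two with the same $i$, the values of $\gamma$ differ by at least $n^{-2}/2$. In both cases $\|x(t)-x(s)\|\ge n^{-2}/4$. Hence $c_N(\mathbb R^2)\ge n^{-2}/8$ for $N<n^3/2$.

*The case $d\ge3$.* Hilbert's curve maps $[0,1]$ onto $[0,1]^2$, starts at the origin and is Hölder continuous with exponent $1/2$ (see [20]). Multiplied by a suitable absolute constant $a>0$, it satisfies (10). Taking one preimage of each node of a square grid, we get a chain of $(n+1)^2$ points at mutual distances at least $a/(\sqrt2\,n)$. The choice $n=\lfloor\sqrt N\rfloor$ gives the lower bound, and Lemma 4.7 gives the upper one. $\square$

The final lemma completes the proof of Theorem 3.4.

LEMMA 4.9. *The assertions of Theorem 3.4*(a), (c) *and* (d) *hold.*

Proof. In $\ell_p$, let $0<\varepsilon<a:=N^{-1/p}$. We claim that each vector $x=a\sum_{i\in F}e^i$ with $|F|\le N-j$ lies in $D_\varepsilon^jB$. This is clear for $j=0$. For $j\ge1$, the vectors $x+ae^n$, $n\notin F$, lie in $D_\varepsilon^{j-1}B$ by induction and converge weakly to $x$. A ball of radius $\varepsilon$ contains only finitely many of them, because the coordinates of its center tend to zero. This proves the claim, and so

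$$\varepsilon_N(\ell_p)\ge N^{-1/p}.\tag{11}$$

An infinite-dimensional Hilbert space contains $\ell_2$. By (11), Lemma 4.3, Theorem 3.1 and Lemma 4.7,

$$\frac1{2\sqrt N}\le\sigma_N\le\mu_N=c_N\le\frac1{2\sqrt N}.$$

This proves (a). Lemma 4.3 and (11) also give $\sigma_N(\ell_p)\ge\frac12N^{-1/p}$ and $\sigma_N(Z)\ge\sup_p\frac12N^{-1/p}=\frac12$.

For the upper bound on $\sigma_N(\ell_p)$, let $\pi_n$ be the projection onto the first $n$ coordinates. Divide $\pi_0u^k,\dots,\pi_ku^k$ into at most $N$ consecutive groups, in each of which $\|\pi_nu^k\|^p$ varies by at most $1/N$. Suppose that a group runs from $\pi_bu^k$ to $\pi_cu^k$. Then all its members are at distance

$$\tfrac12\|\pi_cu^k-\pi_bu^k\|\le\tfrac12N^{-1/p}$$

from the midpoint of these two vectors. Let $L_k$ consist of these midpoints. If $u^k\rightharpoonup w$ along a subsequence, then $w\in\mathcal S(P)$ and $\pi_nu^k\to\pi_nw$. Along that subsequence,

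$$\limsup\operatorname{dist}(w,L_k)\le\|w-\pi_nw\|+\tfrac12N^{-1/p}.$$

Letting $n\to\infty$ gives $\sigma_N(\ell_p)\le\frac12N^{-1/p}$.

In $Z$, take $L_k=\{u^k/2\}$. Every projection $\pi$ onto finitely many coordinates satisfies $\|\pi u^k-u^k/2\|=\|u^k\|/2\le1/2$. The same limit argument gives $\sigma_1(Z)\le1/2$, which proves (d).

It remains to estimate $\mu_N(\ell_p)=c_N(\ell_p)$. Put $q=\max\{2,p\}$. Lemma 4.6 and the chain $N^{-1/p}(e^1+\dots+e^j)$, $0\le j\le N$, give $c_N(\ell_p)\ge\frac12N^{-1/q}$. The modulus of convexity of $\ell_p$ at $\varepsilon$ is at least $\kappa\varepsilon^q$ for some $\kappa=\kappa(p)>0$ [12]. If $x$ precedes $y\neq0$ in a chain in $B$, then

$$\|x\|\le\Big\|\frac{x+y}2\Big\|\le\|y\|\Big(1-\kappa\frac{\|x-y\|^q}{\|y\|^q}\Big)\le\|y\|-\kappa\|x-y\|^q.$$

Dividing the chain into $N$ groups, each with norms in an interval of length $1/N$, we obtain $c_N(\ell_p)\le(\kappa N)^{-1/q}$. $\square$

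## References

[1] Alber, Y., Butnariu, D. and Ryazantseva, I.: Regularization of monotone variational inequalities with Mosco approximations of the constraint sets, *Set-Valued Anal.* **13** (2005), 265-290.

[2] Alber, Y. and Notik, A. I.: Perturbed unstable variational inequalities with unbounded operators on approximately given sets, *Set-Valued Anal.* **1** (1993), 393-402.

[3] Bakushinskii, A. B.: Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.* **24**(4) (1984), 181-182.

[4] Bauer, F. and Reiß, M.: Regularization independent of the noise level: an analysis of quasi-optimality, arXiv:0710.1045.

[5] Blum, L. and Blum, M.: Toward a mathematical theory of inductive inference, *Information and Control* **28** (1975), 125-155.

[6] Bollobás, B.: An extension to the theorem of Bishop and Phelps, *Bull. London Math. Soc.* **2** (1970), 181-182.

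[7] Bolte, J. and Pauwels, E.: Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[8] Browder, F. E.: Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080-1086.

[9] Charikar, M., Pabbaraju, C. and Tewari, A.: A characterization of list language identification in the limit, arXiv:2511.04103.

[10] Dvoretzky, A.: Some results on convex bodies and Banach spaces, in: *Proc. Internat. Sympos. Linear Spaces*, Jerusalem, 1961, pp. 123-160.

[11] Enflo, P.: Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.* **13** (1972), 281-288.

[12] Hanner, O.: On the uniform convexity of $L^p$ and $l^p$, *Ark. Mat.* **3** (1956), 239-244.

[13] Harrach, B., Jahn, T. and Potthast, R.: Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, arXiv:1811.06721.

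[14] James, R. C.: Some self-dual properties of normed linear spaces, *Ann. of Math. Studies* **69** (1972), 159-175.

[15] Knaust, H., Odell, E. and Schlumprecht, Th.: On asymptotic structure, the Szlenk index and UKK properties in Banach spaces, *Positivity* **3** (1999), 173-199.

[16] Lancien, G.: On uniformly convex and uniformly Kadec-Klee renormings, *Serdica Math. J.* **21** (1995), 1-18.

[17] Lancien, G., Procházka, A. and Raja, M.: Szlenk indices of convex hulls, *J. Funct. Anal.* **272** (2017), 498-521.

[18] Mosco, U.: Convergence of convex sets and of solutions of variational inequalities, *Adv. in Math.* **3** (1969), 510-585.

[19] Raus, T. and Hämarik, U.: Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function, arXiv:1708.02149.

[20] Sagan, H.: *Space-Filling Curves*, Springer Verlag, New York, 1994.
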